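# Exactness of curvature-free second-order conditions in $C^{1,1}$ constrained vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the problem $\min_C f(x)$, $g(x)\in -K$, with $C^{1,1}$ data and closed convex cones with nonempty interiors, Ginchev, Guerraggio and Rocca stated second-order conditions that contain no term for the curvature of $K$. They asked whether, under their constraint qualification, the sufficient conditions are also necessary for an isolated minimizer of order two. We show that the answer is negative. We find the weakest constraint qualification giving this reversal for all componentwise ordered objectives. It serves for all ordering cones when $K$ is polyhedral or Robinson's condition holds.

We then determine the cones $K$ for which the necessary conditions are always valid, and those for which the reversal always holds under Robinson's condition. In both cases they are the *flat* cones, from which every tangent ray deviates by $o(t^2)$. A semialgebraic flat cone is polyhedral. Nevertheless every strictly convex cone, in particular every Lorentz cone, is a linear image of a flat cone. In contrast, no finite-dimensional flat cone can be mapped linearly onto a positive semidefinite cone of order at least three.

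*Key words:* Vector optimization, $C^{1,1}$ optimization, Dini derivatives, Isolated minimizers, Envelope-like effect, Lifts of convex cones.

*Math. Subject Classification:* 90C29, 90C46, 90C22, 49J52, 52A20.

## 1 Introduction

Our subject is the problem

$$\min\nolimits_C f(x),\qquad g(x)\in -K. \tag{1}$$

The functions $f:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^{1,1}$, that is, they have locally Lipschitz derivatives. The cones $C\ne\mathbb R^m$ and $K$ are closed and convex and have nonempty interiors.

Ginchev, Guerraggio, Rocca [8] formulate second-order conditions for (1) using only Lagrange multipliers and Dini derivatives. Their sufficient conditions guarantee an isolated minimizer of order two. They prove a converse under a constraint qualification $\mathbb Q_{1,1}(x^0)$, but only after enlarging $C$ by the image of $f'(x^0)$. They leave open whether this enlargement can be avoided.

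It has been known since Kawasaki [15] and Cominetti [3] that a curved cone $K$ contributes an additional term to second-order conditions. This is the envelope-like effect, and because of it the necessary conditions in [8, Theorems 4 and 5] cannot hold for every cone. Conditions that account for curvature are developed in [2, 18] for scalar problems and in [7, 12] for vector problems. For recent work on $C^{1,1}$ data see [14]. We ask exactly when the conditions *without* such a term leave no gap, and whether the term can be removed by writing the cone in a different way.

Section 2 recalls the conditions. In Section 3 we answer the question of [8] and find the weakest constraint qualification for the reversal, in the sense of Gould, Tolle [10]. The result covers the componentwise order in general, and arbitrary ordering cones when $K$ is polyhedral or Robinson's condition holds. In Section 4 we identify the cones without envelope-like effect, which we call flat. The sufficiency of this property is essentially classical [2, 3]. Its necessity uses objectives that are only $C^{1,1}$.

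The main results are in Sections 5 and 6. They concern lifts [11], that is, representations of a cone as a linear image of another cone. Every strictly convex cone has a flat lift, of dimension larger by at most a constant factor. The cone of positive semidefinite $3\times3$ matrices has no flat lift in any finite dimension. The closest earlier results are those of Fawzi [6] and Saunderson [21], which exclude representations of this cone by products of Lorentz cones and by products of cones with short chains of faces. Our obstruction needs no product structure, no bound on faces and no semialgebraicity. Together with the construction of Section 5, it implies Fawzi's theorem.

## 2 Preliminaries

Norms are Euclidean, $d(y,M)$ is the distance from $y$ to $M$, and $M'$ is the positive polar of a cone $M$. A convex body is a compact convex set with nonempty interior. The tangent cone of a closed convex set $M$ at $y\in M$ is $T_M(y)=\operatorname{cl}\mathbb R_+(M-y)$.

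For a closed convex cone $M$ and $\phi\in-M$ we put
$$M[\phi]=T_M(-\phi)=\operatorname{cl}(M+\mathbb R\phi).$$
Its polar is $M'\cap\phi^\perp$. The sets $M+\sigma\phi$ increase with $\sigma$, hence

$$\lim_{\sigma\to+\infty}d(\sigma\phi+v,-M)=d(v,-M[\phi]). \tag{2}$$

Fix a feasible point $x^0$ and abbreviate $f'=f'(x^0)$, $g'=g'(x^0)$ and $K_0=K[g(x^0)]$.

- The point $x^0$ is a *w-minimizer* if $f(x)-f(x^0)\notin-\operatorname{int}C$ for all feasible $x$ near $x^0$.
- It is an *i-minimizer of order two* if, for some $A>0$, we have $d(f(x)-f(x^0),-C)\ge A\|x-x^0\|^2$ for all feasible $x$ near $x^0$.
- *Robinson's condition* means that $g'w^0\in-\operatorname{int}K_0$ for some $w^0$.

The second-order Dini derivative $\Phi''_u(x^0)$ of a $C^{1,1}$ function $\Phi$ consists of all limits
$$y=\lim_k\frac{2}{t_k^2}\big(\Phi(x^0+t_ku)-\Phi(x^0)-t_k\Phi'(x^0)u\big),\qquad t_k\to0^+.$$
These quotients are bounded and locally Lipschitz in $u$, uniformly in $k$ [8, Lemma 1]. Therefore, along the sequence defining $y$,

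$$\Phi(x^0+t_ku^k)=\Phi(x^0)+t_k\Phi'(x^0)u^k+\tfrac12t_k^2y+o(t_k^2)\quad\text{whenever }u^k\to u. \tag{3}$$

A direction $u$ is *critical* if $(f'u,g'u)\in-(C\times K_0)$. Let $\Delta(x^0)$ be the set of nonzero $(\xi,\eta)\in C'\times K_0'$ with $\langle\xi,f'\cdot\rangle+\langle\eta,g'\cdot\rangle=0$. The conditions of [8, Theorem 5] are equivalent to the following ones.

$\mathbb N$: for every critical $u$ and every $(y,z)\in(f,g)''_u(x^0)$ there is $(\xi,\eta)\in\Delta(x^0)$ with $\langle\xi,y\rangle+\langle\eta,z\rangle\ge0$.

$\mathbb S$: for every critical $u\ne0$ and every $(y,z)\in(f,g)''_u(x^0)$ there is $(\xi,\eta)\in\Delta(x^0)$ with $\langle\xi,y\rangle+\langle\eta,z\rangle>0$.

By the sufficiency part of that theorem, $\mathbb S$ implies that $x^0$ is an i-minimizer of order two.

Given a critical $u$ and $(y,z)\in(f,g)''_u(x^0)$, define the residuals
$$\rho(w)=d\big(f'w+\tfrac12y,\,-C[f'u]\big),\qquad r(w)=d\big(g'w+\tfrac12z,\,-K_0[g'u]\big).$$

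**Lemma 1** *(a) The inequality $\langle\xi,y\rangle+\langle\eta,z\rangle\le0$ holds on all of $\Delta(x^0)$ if and only if $\inf_w(\rho(w)+r(w))=0$.*

*(b) If $\langle\xi,y\rangle+\langle\eta,z\rangle<0$ on all of $\Delta(x^0)$, then some $w$ satisfies $f'w+\frac12y\in-\operatorname{int}C$ and $g'w+\frac12z\in-\operatorname{int}K_0$.*

**Proof.** For $(\xi,\eta)\in\Delta(x^0)$ the numbers $\langle\xi,f'u\rangle$ and $\langle\eta,g'u\rangle$ are nonpositive and have sum zero, so both vanish. Thus $\Delta(x^0)\cup\{0\}$ is the polar of $C[f'u]\times K_0[g'u]+\operatorname{im}(f',g')$, and (a) is the bipolar theorem.

If the conclusion of (b) fails, separate the affine set $\frac12(y,z)+\operatorname{im}(f',g')$ from $-\operatorname{int}(C\times K_0)$. This gives an element of $\Delta(x^0)$ that is nonnegative on $(y,z)$. □

We also use Hoffman's bound [13]: the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation.

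## 3 The weakest constraint qualification

Call a pair $(u,(t_k))$ *admissible* if $\|u\|=1$, $g'u\in-K_0$, $t_k\to0^+$, and the Dini quotients of $g$ converge along $t_k$ to some $z$. The residual $r$ is then defined, and (2) and (3) give
$$r(w)=\lim_k t_k^{-2}\,d\big(g(x^0+t_ku+t_k^2w),-K_0\big).$$
For a nonempty set $W\subset\mathbb R^n$ we introduce the following condition on the constraints.

$\mathbb Q(W)$: for every admissible pair with $\inf_Wr=0$ and every $\varepsilon>0$, there are infinitely many $k$ for which some feasible point $x^0+t_ku+t_k^2w$ satisfies
$$\|t_kw\|\le\varepsilon,\qquad d(w,W+\mathbb Ru)\le\varepsilon .$$

For $W=\mathbb R^n$, the equality $\inf r=0$ says that $\langle\eta,z\rangle\le0$ for all $\eta\in K_0'$ annihilating $\operatorname{im}g'$. Since subsequences are admissible too, $\mathbb Q(\mathbb R^n)$ is the qualification $\mathbb Q_{1,1}(x^0)$ of [8]. For one-point sets $W$ we get a sequential version of second-order qualifications of Abadie type, compare [16].

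**Theorem 1 (Reversal of the sufficient conditions)** *Fix $g$, $K$ and a feasible point $x^0$.*

*(a) The following statements are equivalent.*

*$1^0$. $\mathbb Q(W)$ holds for every nonempty convex polyhedron $W$.*

*$2^0$. For every $m$, for $C=\mathbb R^m_+$, and for every $C^{1,1}$ function $f$ having $x^0$ as an i-minimizer of order two for (1), condition $\mathbb S$ holds.*

*(b) If $K$ is polyhedral or Robinson's condition holds, they are also equivalent to each of the following.*

*$3^0$. $\mathbb Q(\{w\})$ holds for every $w\in\mathbb R^n$.*

*$4^0$. Statement $2^0$ holds for all ordering cones $C$.*

**Proof.** We may assume $x^0=0$ and $f(0)=0$.

$1^0\Rightarrow2^0$. Let $0$ be an i-minimizer of order two with constant $A$. Suppose that $\mathbb S$ fails for a unit vector $u$ and a pair $(y,z)$ obtained along $t_k$. Put $I=\{i\mid f_i'u=0\}$ and, for $\delta>0$,
$$W=\{w\mid f_i'w+\tfrac12y_i\le\delta,\ i\in I\}.$$
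Then $W+\mathbb Ru=W$. By Lemma 1(a), $W$ is nonempty and $\inf_Wr=0$.

Along a subsequence, $\mathbb Q(W)$ provides feasible points $x^k=t_ku+t_k^2w^k$ with $t_kw^k\to0$ and $d(w^k,W)\to0$. By (3), $f_i(x^k)\le(\delta+o(1))t_k^2$ for $i\in I$, while $f_i(x^k)<0$ for $i\notin I$ and large $k$. Hence $A\le\sqrt m\,\delta$, which is false for small $\delta$.

$2^0\Rightarrow1^0$. Let $\mathbb Q(W)$ fail for an admissible pair and some $\varepsilon>0$. Passing to a subsequence, we may assume that the required feasible point exists for no $k$, and that $t_{k+1}\le t_k/4$. Write
$$W+\mathbb Ru=\{w\mid\langle a_i,w\rangle\le b_i,\ i=1,\dots,l\},\qquad a_i\perp u,$$
where $l=0$ is allowed. By Hoffman's bound there is $c>0$ such that every feasible point $t_ku+t_k^2w$ with $\|t_kw\|\le\varepsilon$ has $\langle a_i,w\rangle-b_i\ge c$ for some $i$.

Choose $0<\delta\le\min(\varepsilon,\frac12)$ with $3\delta|b_i|\le c/2$ for all $i$. Let $\chi$ be a smooth function supported in the unit ball, with $0\le\chi\le1$ and $\chi(0)=1$. Define
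$$f_0(x)=\|x\|^2\Big(1-\sum_k\chi\Big(\frac{x-t_ku}{\delta t_k}\Big)\Big),\qquad f_i(x)=\langle a_i,x\rangle-b_i\|x\|^2\quad(1\le i\le l).$$
The balls $\|x-t_ku\|\le\delta t_k$ are disjoint. The gradient of $f_0$ is $O(\|x\|)$ and its Hessian is bounded off the origin, so $f=(f_0,\dots,f_l)$ is $C^{1,1}$.

Outside the balls, $f_0(x)=\|x\|^2$. At a feasible point of the $k$-th ball, some $f_i(x)$ is at least $(c-3\delta|b_i|)t_k^2\ge ct_k^2/2$. Thus $0$ is an i-minimizer of order two.

On the other hand, $f'u=0$, and along $t_k$ we obtain $y=(0,-2b_1,\dots,-2b_l)$. So $\rho=0$ on $W$, and $\mathbb S$ fails by Lemma 1(a).

For (b) it remains to prove $3^0\Rightarrow4^0$. Suppose again that $0$ is an i-minimizer of order two with constant $A$ and that $\mathbb S$ fails, so that $\inf(\rho+r)=0$.

The set $Z=\{w\mid r(w)=0\}$ is nonempty, and $d(w,Z)\le Lr(w)$ for some $L$. For polyhedral $K$ this follows from the closedness of $K_0[g'u]+\operatorname{im}g'$ and Hoffman's bound. Under Robinson's condition it follows from $w+L_1r(w)w^0\in Z$, which holds for a large constant $L_1$.

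Since $\rho$ is Lipschitz, there is $w\in Z$ with $\rho(w)<A$. By $\mathbb Q(\{w\})$ there are, along a subsequence, feasible points
$$x^k=t_ku+t_k^2(w+\sigma_ku+o(1)),\qquad t_k\sigma_k\to0.$$
By (3),
$$t_k^{-2}f(x^k)=(t_k^{-1}+\sigma_k)f'u+f'w+\tfrac12y+o(1).$$
Now (2) gives $d(f(x^k),-C)/\|x^k\|^2\to\rho(w)<A$, a contradiction. □

The qualification of [8] is thus the single case $W=\mathbb R^n$ of the exact one. It does not suffice even for a polyhedral cone.

**Example 1** Let $C=\mathbb R_+$, $K=\mathbb R^2_+$, $x^0=0$ and
$$f(x)=\tfrac12x_1^2-x_2,\qquad g(x)=(x_2-x_1^2,\ x_2^3).$$
The feasible set and the linearized cone both equal $\{x_2\le0\}$. So $\mathbb Q_{1,1}(x^0)$ holds, and $x^0$ is an i-minimizer of order two. All multipliers satisfy $\xi=\eta_1$. In the critical direction $u=(1,0)$ we get $\langle\xi,y\rangle+\langle\eta,z\rangle=\xi-2\eta_1\le0$. Hence $\mathbb S$ fails, and the question of [8] has a negative answer.

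## 4 Flat cones

We call a closed convex set $M$ *flat at* $y\in M$ if
$$d(y+th,M)=o(t^2)\quad\text{as }t\to0^+,\quad\text{for every }h\in T_M(y).$$
We call it *flat* if it is flat at all its points. Polyhedra are flat, and flatness is preserved by affine isomorphisms and finite products. We need two further operations.

*Sections.* If $M$ is flat and an affine subspace $V$ meets $\operatorname{int}M$, then $M\cap V$ is flat. Indeed, let $M$ contain the ball of radius $\delta$ about $e\in V$. For $x\in V$ and $\gamma=d(x,M)$, the point $(\delta x+\gamma e)/(\delta+\gamma)$ lies in $M\cap V$.

*Cones over bodies.* If $M$ is a flat convex body, then $\mathbb R_+(M\times\{1\})$ is flat. At the vertex there is nothing to prove. If $(h,\sigma)$ is tangent at $(y,1)$, then $h-\sigma y\in T_M(y)$ and
$$(y+th,1+t\sigma)=(1+t\sigma)\Big(y+\frac{t}{1+t\sigma}(h-\sigma y),\,1\Big).$$

**Theorem 2 (Cones without envelope-like effect)** *For a closed convex cone $K$ with nonempty interior the following are equivalent.*

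*(a) $K$ is flat.*

*(b) In every problem (1) with this cone $K$, every w-minimizer satisfies $\mathbb N$.*

*(c) In every problem (1) with this cone $K$, every i-minimizer of order two at which Robinson's condition holds satisfies $\mathbb S$.*

*In (b) and (c) it suffices to consider $n=2$, $m=1$ and affine $g$.*

**Proof.** Let $K$ be flat, let $g'u\in-K_0$, and let the Dini quotients of $g$ tend to $z$ along $t_k$. We first show that

$$g'w+\tfrac12z\in-\operatorname{int}K_0\ \Longrightarrow\ x^k=x^0+t_ku+t_k^2w\ \text{ is feasible for large }k. \tag{4}$$

Put $a=-g(x^0)$. By (3),
$$-g(x^k)=a+t_kh+t_k^2(v+o(1)),\qquad h\in T_K(a),\quad v\in\operatorname{int}T_K(a).$$
Flatness gives points $a^k=a+2t_kh+o(t_k^2)$ in $K$. So $-g(x^k)$ is the midpoint of $a^k$ and a point $a+2t_k^2(v+o(1))$. The latter lies in $K$ for large $k$, because $a+\sigma v\in\operatorname{int}K$ for some $\sigma>0$. This proves (4).

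(a)$\Rightarrow$(b). If $\mathbb N$ fails, take $w$ from Lemma 1(b). For large $k$ the points $x^k$ are feasible by (4), and $f(x^k)-f(x^0)\in-\operatorname{int}C$ by (3). So $x^0$ is not a w-minimizer.

(a)$\Rightarrow$(c). By Theorem 1 it is enough to verify $\mathbb Q(\{w\})$. Let $r(w)=0$, and choose $w^0$ in Robinson's condition with $\|w^0\|\le\varepsilon$. By (2), the vector $w+\sigma u+w^0$ satisfies the hypothesis of (4) when $\sigma$ is large. This gives the required feasible points.

Now let $K$ not be flat. There are $a\in K$, $h\in T_K(a)$, $c>0$ and $0<t_{k+1}\le t_k/4$ with $d(a+t_kh,K)\ge ct_k^2$. Take a unit vector $e\in\operatorname{int}K$ and put
$$g(x)=-(a+x_1h+x_2e),\qquad x^0=0.$$
Robinson's condition holds. The feasible set is $\{x_2\ge\varphi(x_1)\}$, where $\varphi$ is a finite convex function with $\varphi(t_k)\ge ct_k^2$ and $\varphi(t)\le o(t)$ as $t\to0^+$. Hence $\varphi(0)=\varphi'_+(0)=0$. It follows that $\varphi\ge0$, and that $\varphi(t)\ge ct^2/9$ on each interval $[t_k,3t_k]$.

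With $\alpha=c/18$ and $\chi$ as in the previous proof, define the $C^{1,1}$ function
$$f(x)=x_2+\alpha x_1^2\Big(1-2\sum_k\chi\Big(\frac{x_1-2t_k}{t_k}\Big)\Big).$$
On the feasible set $f\ge\alpha x_1^2$ and $f\ge x_2-\alpha x_1^2$, so also $2f\ge x_2\ge0$. Thus $0$ is an i-minimizer of order two for $C=\mathbb R_+$.

The direction $u=(1,0)$ is critical, and along $2t_k$ we obtain $(y,z)=(-2\alpha,0)$. Every multiplier has $\xi=\langle\eta,e\rangle>0$. So both $\mathbb N$ and $\mathbb S$ fail. □

**Theorem 3** *A semialgebraic flat cone is polyhedral.*

**Proof.** Work in the span of the cone and split off its lineality space. It then suffices to treat a flat semialgebraic convex body $B$. Let $E_R$ be the set of $y\in B$ lying on the boundary of a ball of radius $R$ that contains $B$. These sets increase with $R$.

Suppose that $E_R$ is infinite. Take distinct points $y^k\to y$ in it, with centres $o^k\to o$ and $(y^k-y)/\|y^k-y\|\to h\in T_B(y)$. The inequalities
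$$\|y^k-o\|\le\|y-o\|,\qquad \|y-o^k\|\le\|y^k-o^k\|$$
give $h\perp y-o$. Then $d(y+th,B)\ge\sqrt{R^2+t^2}-R$, contrary to flatness.

So $E=\bigcup_RE_R$ is countable. Being semialgebraic, it is finite. We finish as in the proof of Straszewicz's theorem [20, Theorem 18.6]. If $B\ne\operatorname{conv}E$, some ball contains $E$ but not $B$. A point of $B$ farthest from its centre then belongs to $E$ and lies outside the ball, which is absurd. □

Without semialgebraicity the class is much larger. The next lemma reduces the construction of a flat body to a verification on a closed set of points.

**Lemma 2** *Let $P$ be a convex body, and let $E$ be a nonempty compact set with $\partial P\cap\operatorname{conv}E=E$. If $P$ is flat at every point of $E$, then there is a flat convex body $M$ with $E\subset M\subset P$.*

**Proof.** Assume $0\in\operatorname{int}P$ and put
$$\tau(y)=\min\big(\tfrac12,d(y,E)^3\big),\qquad P_1=\operatorname{conv}\{(1-\tau(y))y\mid y\in P\}.$$
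The set $P_1$ is compact and contains $E$ and $\frac12P$. Its generators with $y\notin E$ are interior to $P$, so $P_1\cap\partial P=E$.

For $y\in\partial P\setminus E$ choose linear functionals $\lambda_y$ and $\mu_y$ with
$$\lambda_y\le1\text{ on }P,\quad\lambda_y(y)=1,\qquad\mu_y\le1\text{ on }P_1,\quad\mu_y(y)>1.$$
Note that $\mu_y\le2$ on $P$. Hence $\nu_y=(1-\tau(y))\lambda_y+\tau(y)\mu_y$ satisfies
$$\nu_y\le1\text{ on }P_1,\qquad\nu_y(y)>1,\qquad\nu_y\le1+\tau(y)\text{ on }P.$$

Cover each compact set $\{y\in\partial P\mid2^{-j-1}\le d(y,E)\le2^{-j}\}$, $j\in\mathbb Z$, by finitely many sets $\{\nu_y>1\}$ with $y$ taken from it. The chosen points $y^i$ are either finite in number or satisfy $\tau(y^i)\to0$. Let
$$M=\{x\in P\mid\nu_{y^i}(x)\le1\text{ for all }i\}.$$
Then $P_1\subset M$ and $M\cap\partial P=E$.

A point of $M\setminus E$ has a neighbourhood contained in $\theta P$ for some $\theta<1$. There $\nu_{y^i}\le\theta(1+\tau(y^i))<1$ for all but finitely many $i$. So near this point $M$ coincides with a polyhedron.

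Finally, let $y\in E$ and $h\in T_M(y)\subset T_P(y)$. There are points $y_t=y+th+o(t^2)$ in $P$. We have $(1-\tau(y_t))y_t\in M$ and $\tau(y_t)=O(t^3)$, so $M$ is flat at $y$. □

**Example 2** Let $B$ be any convex body. Lemma 2 applies to
$$P=\{(x,s)\mid d(x,B)^3\le s\le1\},\qquad E=B\times\{0\}.$$
Hence every convex body is a facet of a flat body. In particular there are flat cones that are not polyhedral, and their faces can be semidefinite cones.

## 5 Lifts of strictly convex cones

A *lift* of $K$ is a finite-dimensional closed convex cone $\tilde K$ that is mapped onto $K$ by a linear map. In suitable coordinates, a lift turns (1) into
$$\min\nolimits_Cf(x),\qquad(g(x),v)\in-\tilde K.$$
The new feasible set projects onto the old one, and every feasible point above a w-minimizer is again a w-minimizer. If $\tilde K$ is flat, Theorem 2 applies to the new problem. The order of an isolated minimizer, however, need not be preserved.

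We call a cone *strictly convex* if it is linearly isomorphic to $\mathbb R_+(B\times\{1\})$, where $B$ is a convex body whose boundary contains no segment. Lorentz cones are examples.

The construction rests on the following lemma. The device of distributing scales cyclically among orthogonal planes is due to Assouad [1]. We use it for two maps with different Hölder exponents.

**Lemma 3** *There are absolute constants $J\in\mathbb N$ and $c>0$ with the following property. For every $q$ there exist continuous maps $a,\zeta:\mathbb R^q\to\mathbb R^{2Jq}$ and $\psi:\mathbb R^q\to\mathbb R$, and a constant $L$, such that for $\|x'-x\|\le1$*
$$\|a(x')-a(x)\|\le L\|x'-x\|^{1/2},$$
$$\psi(x')-\psi(x)-\langle a(x),\zeta(x')-\zeta(x)\rangle\ge2c\,\|x'-x\|^{3/4}. \tag{5}$$

**Proof.** It suffices to treat $q=1$. For general $q$ one applies $a$ and $\zeta$ to each coordinate and adds the values of $\psi$.

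For $j\ge0$ let $e_j(t)$ be the vector $(\cos2^jt,\sin2^jt)$, placed in the factor of $(\mathbb R^2)^J$ with number $j\bmod J$. The product $\langle e_i(t),e_j'(t)\rangle$ equals $2^j\sin((2^i-2^j)t)$ if $i\equiv j\pmod J$, and is zero otherwise. Its integral over any interval has modulus at most $4$. Hence the series
$$a=\sum_j2^{-j/2}e_j,\qquad\zeta=\sum_j2^{-j/4}e_j,\qquad\psi(x)=\sum_{i,j}2^{-i/2-j/4}\int_0^x\langle e_i,e_j'\rangle\,dt$$
converge uniformly. The left-hand side of (5) equals $\sum_{i,j}2^{-i/2-j/4}I_{ij}$, where
$$I_{ij}=\int_x^{x'}\langle e_i(t)-e_i(x),e_j'(t)\rangle\,dt=\int_x^{x'}\langle e_i'(t),e_j(x')-e_j(t)\rangle\,dt .$$

Write $\delta=|x'-x|=2^{-\nu}$ with $\nu\ge0$, and put $\omega_j=\min(1,2^j\delta)$. Then $|I_{ij}|\le6\omega_i\omega_j$. This follows from the first integral when $2^j\delta\le1$, from the second when $2^i\delta\le1$, and from the bound $4$ above in the remaining case. Moreover,
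$$2^{-i/2}\omega_i=\delta^{1/2}2^{-|i-\nu|/2},\qquad2^{-j/4}\omega_j\le\delta^{1/4}2^{-|j-\nu|/4}.$$
The first relation gives the Hölder estimate for $a$.

A term with $i\ne j$ vanishes unless $|i-j|\ge J$. So these terms contribute at most $L_02^{-J/8}\delta^{3/4}$ in modulus, with an absolute constant $L_0$. The diagonal integrals $I_{jj}=1-\cos2^j\delta$ are nonnegative, and the term $j=\lfloor\nu\rfloor$ alone contributes at least $(1-\cos\frac12)\delta^{3/4}$. Taking $J$ large proves (5). □

**Theorem 4 (Existence of flat lifts)** *Every strictly convex cone in $\mathbb R^p$ has a flat lift of dimension at most $(2J+2)p$, where $J$ is the absolute constant of Lemma 3.*

**Proof.** The half-line is flat, so let $q=p-1\ge1$. Let $B\subset\mathbb R^q$ be a base of the cone, scaled to have diameter at most $1$. It suffices to find a flat convex body in $\mathbb R^q\times\mathbb R^{2Jq}\times\mathbb R$ that projects onto $B$.

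For $x\in B$ put
$$y(x)=(x,\zeta(x),\psi(x)),\qquad\ell_x(w,s)=s-\psi(x)-\langle a(x),w-\zeta(x)\rangle .$$
For large $R$ consider the compact set
$$G=\big\{(x',w,s)\ \big|\ x'\in B,\ \|(w,s)\|\le R,\ \ell_x(w,s)\ge c\|x'-x\|^{3/4}\text{ for all }x\in B\big\}.$$
It has nonempty interior. By (5) it contains $y(x)$ and $y(x)+(0,0,1)$ for every $x\in B$. We verify the hypotheses of Lemma 2 for
$$P=\operatorname{conv}G,\qquad E=\{y(x)\mid x\in\partial B\}\subset\partial P .$$

$1^0$. *Directions in the subspace $V_x=\{(0,v,\langle a(x),v\rangle)\mid v\in\mathbb R^{2Jq}\}$.* By Young's inequality there is $\Lambda$ such that
$$L\delta^{1/2}\|v\|\le c\,\delta^{3/4}+\Lambda\|v\|^3\quad\text{for all }\delta\ge0\text{ and all }v.$$
Let $x''\in B$ and $\delta=\|x''-x\|$. At the point $y(x)+(0,v,\langle a(x),v\rangle+\Lambda\|v\|^3)$, the function $\ell_{x''}$ is at least
$$2c\,\delta^{3/4}-L\delta^{1/2}\|v\|+\Lambda\|v\|^3\ge c\,\delta^{3/4}.$$
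So this point belongs to $G$ for small $v$, and

$$d(y(x)+th,P)=O(|t|^3)\quad\text{for all }h\in V_x. \tag{6}$$

$2^0$. *Flatness of $P$ at $y(x)$.* The affine map $\Pi(x',w,s)=(x'-x,\ell_x(w,s))$ sends $y(x)$ to $0$, and its linear part has kernel $V_x$. Every $(b,\sigma)\in\Pi(G)$ satisfies $\sigma\ge c\|b\|^{3/4}$. The set
$$\Sigma=\{b/\sigma\mid(b,\sigma)\in\Pi(G),\ \sigma>0\}$$
contains $0$. It is compact, because $\Pi(G)$ is compact and $b/\sigma\to0$ as $\sigma\to0$. Consequently the cone
$$\mathbb R_+\Pi(P)=\mathbb R_+(\operatorname{conv}\Sigma\times\{1\})$$
is closed.

It follows that every $h\in T_P(y(x))$ has the form $h=h^1+h^2$, with $h^1\in\mathbb R_+(P-y(x))$ and $h^2\in V_x$. The point $y(x)+th$ is the midpoint of $y(x)+2th^1$ and $y(x)+2th^2$. The first of these lies in $P$ for small $t>0$, and (6) applies to the second. Thus $P$ is flat at $y(x)$.

$3^0$. *The equality $\partial P\cap\operatorname{conv}E=E$.* If it fails, a nonzero functional $(\lambda,\mu,\sigma)$ supports $P$ at two distinct points $y(x^1)$ and $y(x^2)$. By (6) it annihilates $V_{x^1}$ and $V_{x^2}$, so
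$$\mu+\sigma a(x^1)=\mu+\sigma a(x^2)=0.$$
Adding (5) for the two orders of $x^1,x^2$ gives $\langle a(x^1)-a(x^2),\zeta(x^1)-\zeta(x^2)\rangle>0$. Hence $a(x^1)\ne a(x^2)$, which forces $\sigma=0$ and $\mu=0$. Then $\lambda\ne0$ supports $B$ at both $x^1$ and $x^2$, contrary to strict convexity.

Lemma 2 now gives a flat body $M$ with $E\subset M\subset P$. Its projection is convex, contains $\partial B$ and lies in $B$. Therefore it equals $B$. □

**Corollary 1** *Let $K_1,\dots,K_l$ be strictly convex cones and let $V$ be a linear subspace. Then $(K_1\times\dots\times K_l)\cap V$, and hence each of its linear images, has a flat lift.*

**Proof.** Replace the product by its smallest face containing the intersection, and work in the span of this face. The factors are now strictly convex cones, half-lines or $\{0\}$, and $V$ meets the interior of their product.

Take the product of flat lifts of the factors. The preimage of $V$ meets its interior, since linear maps carry relative interiors onto relative interiors. The resulting section is flat and is the required lift. □

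## 6 Lifts of the semidefinite cone

Lemma 3 produces a finite-dimensional space of functions that contains, for each *point* of $B$, a function vanishing at that point and dominating the distance to it. We show that this is impossible for the *lines* of a plane.

The proof uses twice the classical gain of half a derivative under averaging, first over the points of a line and then over the lines through a point; see [19] and [9].

**Lemma 4** *Let $U\subset\mathbb R^2$ be open and nonempty. There is no Borel map $b:U\to\mathbb R^N$ such that, for every line $\ell$, some $a_\ell\in\mathbb R^N$ satisfies*

$$\langle a_\ell,b(x)\rangle\ge d(x,\ell)\ \text{ on }U,\qquad\langle a_\ell,b(x)\rangle=0\ \text{ on }U\cap\ell. \tag{7}$$

**Proof.** Suppose that $b$ exists. By (7) it vanishes nowhere. Choose a bounded Borel set $E\subset U$ of positive measure on which $b$ is bounded.

$1^0$. *Averaging along lines.* Describe lines by $\langle\theta,x\rangle=s$, where $(\theta,s)\in S^1\times\mathbb R$. Let $\mathcal R\varphi(\theta,s)$ be the integral of $\varphi$ over this line. For a bounded, compactly supported function $\Phi$ on $S^1\times\mathbb R$, with scalar or matrix values, put
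$$[\Phi]^2=\int_{S^1}\iint\frac{\|\Phi(\theta,s)-\Phi(\theta,s')\|^2}{|s-s'|^2}\,ds\,ds'\,d\theta .$$
By Plancherel's theorem, $[\Phi]^2$ is a constant multiple of $\iint|\sigma|\,\|\hat\Phi(\theta,\sigma)\|^2\,d\sigma\,d\theta$, where the Fourier transform is taken in $s$. Since $\widehat{\mathcal R\varphi}(\theta,\sigma)=\hat\varphi(\sigma\theta)$, polar coordinates give

$$[\mathcal R\varphi]=\mathrm{const}\cdot\|\varphi\|_{L^2} \tag{8}$$

for bounded, compactly supported $\varphi$.

Let $G=\mathcal R(\mathbf 1_Ebb^{\mathsf T})$. This is a bounded, compactly supported, positive semidefinite matrix function of the line, and $[G]<\infty$. By (7), $a_\ell\in\ker G(\ell)$ for every line $\ell$.

$2^0$. *Passing to the kernels.* Let $k$ be the largest rank that $G$ takes on a set of positive measure, and let $\mathcal L$ be the set of lines where the rank equals $k$. We have $k\ge1$. Denote by $\sigma_j(G)$ the $j$-th elementary symmetric function of the eigenvalues, and put
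$$Q=\sum_{j=0}^k(-1)^j\sigma_{k-j}(G)\,G^j .$$
Where $\operatorname{rank}G\le k$, we have $Q=\prod_{i=1}^k(\mu_iI-G)$, with $\mu_1,\dots,\mu_k$ the largest eigenvalues. There $Q$ is $\sigma_k(G)$ times the orthogonal projection onto $\ker G$. Redefine $Q=0$ on the null set where the rank exceeds $k$.

Then $Q$ is positive semidefinite, $QG=0$, and $\operatorname{im}Q=\ker G$ on $\mathcal L$. The function $Q$ is bounded and compactly supported. Almost everywhere it is a polynomial in the bounded entries of $G$, hence a Lipschitz function of them. Therefore $[Q]<\infty$.

$3^0$. *Averaging over the lines through a point.* Define the bounded symmetric matrix function
$$H(x)=\int_{S^1}Q(\theta,\langle\theta,x\rangle)\,d\theta .$$
For a smooth, compactly supported $\varphi$,
$$\int H\,\partial_i\varphi\,dx=\iint Q\,\theta_i\,\partial_s\mathcal R\varphi\,ds\,d\theta .$$
By Parseval's identity and the Cauchy–Schwarz inequality, the norm of the right-hand side is at most a constant times $[Q]\,[\mathcal R\varphi]$. In view of (8), the distributional derivatives of $H$ belong to $L^2$. A function in $W^{1,2}_{\rm loc}$ is approximately differentiable almost everywhere [4, Section 6.1], so this is true of $H$.

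$4^0$. *The contradiction.* On every line,
$$\int_\ell\mathbf 1_E\|Q(\ell)b\|^2=\operatorname{tr}\big(Q(\ell)G(\ell)Q(\ell)\big)=0.$$
By Fubini's theorem,

$$H(x)b(x)=0\quad\text{for almost every }x\in E. \tag{9}$$

Since $Q$ is positive semidefinite, for each $x$ we have $\ker H(x)\subset\ker Q(\ell)$ for almost every line $\ell$ through $x$. Equivalently, $\operatorname{im}Q(\ell)\subset\operatorname{im}H(x)$. Every line of $\mathcal L$ meets $E$ in a set of positive length. So the pairs $(x,\theta)\in E\times S^1$ whose line belongs to $\mathcal L$ form a set of positive measure.

We can therefore fix $x\in E$ and a line $\ell\in\mathcal L$ through $x$ such that:

- $x$ is a density point of $E$;
- at $x$ the map $b$ is approximately continuous and $H$ has an approximate derivative $H'(x)$;
- $\ker G(\ell)=\operatorname{im}Q(\ell)\subset\operatorname{im}H(x)$.

Write $a_\ell=H(x)v$. By (7) and (9), as $h\to0$ in a set of density one at the origin,
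$$d(x+h,\ell)\le\big\langle v,(H(x)-H(x+h))\,b(x+h)\big\rangle=-\big\langle v,(H'(x)h)\,b(x)\big\rangle+o(\|h\|).$$
There are arbitrarily small $h\ne0$ such that both $h$ and $-h$ lie in this set and $d(x\pm h,\ell)\ge\|h\|/2$. Adding the two inequalities gives $\|h\|\le o(\|h\|)$, a contradiction. □

Let $\mathcal S^k_+$ denote the cone of real positive semidefinite $k\times k$ matrices.

**Theorem 5 (Curvature of semidefinite lifts)** *Let $K\subset\mathbb R^N$ be a closed convex cone, and let $\pi$ be a linear map with $\pi(K)\subset\mathcal S^3_+$. Suppose that $xx^{\mathsf T}\in\pi(K)$ for all $x$ in a nonempty open subset of $\mathbb R^3$. Then there are $y\in K$, a vector $h$ with $\pm h\in T_K(y)$, and $c>0$ such that*

$$d(y+th,K)\ge ct^2\quad\text{for all small }|t|. \tag{10}$$

*In particular $K$ is not flat.*

**Proof.** We may replace $\mathbb R^N$ by the span of $K$, so that $\pi$ takes values in the symmetric matrices. Suppose that no such $y$ and $h$ exist.

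For $x\in\mathbb R^2$ write $\hat x=(1,x)$. By homogeneity, $\hat x\hat x^{\mathsf T}\in\pi(K)$ for all $x$ in a nonempty open set $U\subset\mathbb R^2$. Let $b(x)$ be the point of least norm in $K\cap\pi^{-1}(\hat x\hat x^{\mathsf T})$. The map $b$ is Borel. Indeed, it is the pointwise limit as $j\to\infty$ of the minimizers over $K$ of $j\|\pi y-\hat x\hat x^{\mathsf T}\|^2+\|y\|^2$, and these depend continuously on $x$.

Fix a line $\ell=\{x\mid\langle\theta,x\rangle=s\}$ with $\|\theta\|=1$, and put $\lambda=(-s,\theta)$. Choose $y$ in the relative interior of
$$F=\{y'\in K\mid\pi(y')\lambda=0\},$$
and let $D=K'\cap y^\perp$. Every element of $D$ vanishes on $F$, and $D^\perp=T_K(y)\cap-T_K(y)$.

We claim that $\pi(h)\lambda=0$ for every $h\in D^\perp$. The functional $y'\mapsto\lambda^{\mathsf T}\pi(y')\lambda$ belongs to $D$, so $\lambda^{\mathsf T}\pi(h)\lambda=0$. With $v=\pi(h)\lambda$ we obtain
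$$(\lambda-\varepsilon tv)^{\mathsf T}\pi(y+th)(\lambda-\varepsilon tv)=t^2\big(\varepsilon^2v^{\mathsf T}\pi(y)v-2\varepsilon\|v\|^2\big)+O(|t|^3).$$
If $v\ne0$, the bracket is negative for a small fixed $\varepsilon>0$. Then $d(\pi(y+th),\mathcal S^3_+)$ is at least a positive multiple of $t^2$. This yields (10), contrary to our assumption, and the claim is proved.

Consider the functional that assigns to $y'$ the first coordinate of $\pi(y')\lambda$. By the claim it annihilates $D^\perp$, so it lies in $\operatorname{span}D=D-D$. Write it as $a^1-a^2$ with $a^1,a^2\in D$, and set $a_\ell=a^1+a^2$. For $x\in U$,
$$\langle a_\ell,b(x)\rangle\ge|\langle a^1-a^2,b(x)\rangle|=|\langle\hat x,\lambda\rangle|=d(x,\ell).$$
If $x\in U\cap\ell$, then $b(x)\in F$, and so $\langle a_\ell,b(x)\rangle=0$. Thus (7) holds for every line, which contradicts Lemma 4. □

**Corollary 2** *(a) For $k\ge3$, neither $\mathcal S^k_+$ nor the cone of completely positive $k\times k$ matrices has a flat lift.*

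*(b) A symmetric cone has a flat lift if and only if it is a product of Lorentz cones and half-lines.*

**Proof.** (a) Compose the lifting map with the passage to a principal $3\times3$ submatrix, and apply Theorem 5.

(b) The "if" part follows from Corollary 1. By the classification of symmetric cones [5], any other symmetric cone has a factor consisting of the positive semidefinite Hermitian matrices of some order $k\ge3$ over the reals, complex numbers, quaternions or octonions. Taking the real part of a principal $3\times3$ submatrix maps this factor onto $\mathcal S^3_+$. Theorem 5 applies again. □

Corollaries 1 and 2 show that $\mathcal S^3_+$ has no representation by finitely many strictly convex cones. This recovers the theorem of [6] and the corresponding case of [21].

For problem (1) the conclusion is the following. Every constraint cone representable by Lorentz cones has a lift for which $\mathbb N$ is necessary and, under Robinson's condition, $\mathbb S$ characterizes the i-minimizers of order two of the lifted problem. For $\mathcal S^k_+$ with $k\ge3$, every lift, taken in its linear span, admits a problem with affine constraints that satisfies Robinson's condition and has an i-minimizer of order two violating both $\mathbb N$ and $\mathbb S$. This concerns linear lifts only, and does not cover nonconvex reformulations such as squared slack variables [17].
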